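# The Critical Cue Size of Hopfield Associative Memory

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper asks how large a part of a stored pattern must be shown to a Hopfield network before it recalls the whole. The model is the original one: $n$ neurons with states 0 and 1, $m$ random patterns stored by the Hebbian rule, and one randomly chosen neuron updated at a time. The cue consists of $\ell$ bits of a pattern at fixed positions, and all other neurons start off. For $m\to\infty$ and $n\ge m^{4+\varepsilon}$, the probability of exact recall is determined up to $o(1)$ for every $\ell$. It has a sharp threshold at $\ell=\sqrt{\pi m\ln m}$, independent of $n$, with a Gaussian transition of width $\sqrt m$. For heavier loads, up to $m=(1-\varepsilon)n/(4\ln n)$, we prove that $\varepsilon m$ bits suffice. The proofs combine a Brownian representation of the early dynamics with a Fourier argument showing that the network is not captured by spurious states.

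## 1. Introduction

An associative memory is useful because it completes a fragment. Hopfield [9] described his network as a memory that "correctly yields an entire memory from any subpart of sufficient size." To my knowledge, the sufficient size has not been determined.

Lee, Kothari, and Shin [11] formalized the capacity of this network through the probability that the stored patterns are stable. They proposed martingale methods and Gupta's integral [7] as a route to its dynamics, but their analysis concerns one update from a perfect pattern. Unlike most of the rigorous literature, they retained Hopfield's 0/1 neurons. This matters for recall: a neuron that is off sends no signal, so the missing part of a cue produces no noise.

We use this feature to follow the dynamics from a tiny cue to the terminal state. Let $m\to\infty$ and $n\ge m^{4+\varepsilon}$. Present $\ell$ bits of one random pattern, at fixed positions, and leave the other neurons off. Theorem 4.1 shows that the probability of exact recall is

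$$
\int_0^\infty (2\Phi(z)-1)^{m-1}\,\phi\Big(z-\ell\sqrt{\tfrac{2}{\pi m}}\Big)\,dz+o(1),
$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. The sufficient size is therefore $\sqrt{\pi m\ln m}$, however long the patterns are. Below this size the network recalls, with high probability, another pattern or a complement. Theorem 4.2 gives a weaker, one-sided bound for loads up to $(1-\varepsilon)n/(4\ln n)$.

Section 2 defines the model and the critical cue size. Section 3 reviews earlier work and outlines the argument. Section 4 proves the theorems, section 5 compares them with known results, and section 6 concludes.

## 2. The Hopfield associative memory and its cues

Let $\mathbf V^1,\dots,\mathbf V^m\in\{0,1\}^n$ be the patterns. The *row* of neuron $i$ is $x_i=(2v_i^s-1)_{s\le m}\in\{\pm1\}^m$, and $X$ is the matrix with these rows. The Hebbian weights are $w_{i,j}=\langle x_i,x_j\rangle$ for $i\ne j$, and $w_{i,i}=0$.

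At each step a neuron $i$ is selected uniformly and independently. It is set to 1 if $\sum_jw_{i,j}v_j\ge0$, and to 0 otherwise. Every change either lowers the energy $-\frac12\sum w_{i,j}v_iv_j$, or preserves it and turns a neuron on. Hence the network almost surely reaches a *terminal state*, which no update changes.

**Definition 2.1.** A *pure state* is a stored pattern or the complement of one.

**Definition 2.2.** The *cue of size $\ell$* is the state $[v_1^1,\dots,v^1_\ell,0,\dots,0]$. The *recall probability* $\mathbf R(\ell)$ is the probability, over patterns and updates, that the terminal state reached from this cue is exactly $\mathbf V^1$.

**Definition 2.3.** For $\alpha\in(0,1)$, the *critical cue size* $\ell_\alpha$ is the least $\ell$ such that $\mathbf R(\ell')\ge\alpha$ whenever $\ell\le\ell'\le n$.

The *overlap vector* of a state is $S=\sum_jv_jx_j$. The input to neuron $i$ equals $\langle x_i,S\rangle-mv_i$. Given $X$ and the current state, one step therefore satisfies

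$$
\mathbf E\,\Delta S=H-\frac Sn,\qquad H=\frac1n\sum_i x_i\,\mathbf 1\{\langle x_i,S\rangle\ge mv_i\}.\tag{2.1}
$$

## 3. Current results on recall and proposed extension

We make the usual assumption on the patterns.

**Assumption 3.1.** The bits $v_i^s$ are independent and uniform on $\{0,1\}$.

The closest rigorous results concern $\pm1$ neurons and $m$ of order $n/\ln n$. McEliece, Posner, Rodemich, and Venkatesh [12] treat a fixed fraction, below one half, of random errors. Komlós and Paturi [10] treat arbitrary errors in a small fraction of the bits. Both start from an overlap of order $n$ with the target. The same is true of the overlap equations for fixed $m$ [3], the heuristic theory of Amari and Maginu [1], and a recent saddle-point study of clamped cues [4].

Our initial state has about half of its bits wrong. The network must also avoid the many stable mixtures of patterns, found in [2] and constructed rigorously in [6]. We divide its trajectory into three phases.

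1. *Growth.* A new row is added to $S$ exactly when it has nonnegative inner product with $S$. This reinforced random walk amplifies the cue together with its own noise. The net effect is to add Gaussian noise of variance $\pi m/8$ to each initial overlap.
2. *Competition.* A weak cubic drift selects the largest of the noisy overlaps. Mixtures can block this drift when the direction of $S$ is close to a lattice. We show that this happens too rarely to matter.
3. *Completion.* Once one overlap dominates, all remaining errors are removed.

Three ideas are borrowed. The passage from a reinforced walk to a differential equation is standard in stochastic approximation [13]. Distance to a lattice as a measure of arithmetic structure comes from Littlewood–Offord theory [15]. The last step of completion adapts the argument of [10].

## 4. Recall probability based on Gaussian approximation

Fix $\varepsilon\in(0,\frac12]$ and a large constant $Y$, and let $m\to\infty$. Put

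$$
L=\ln m,\quad \gamma=\frac{\varepsilon}{100},\quad \eta=m^{-3/2-8\gamma},\quad c_0=\sqrt{\frac2\pi},\quad \kappa=\frac{c_0}3,\quad G(y)=c_0\int_0^yz^2e^{-z^2/2}\,dz .
$$

Constants $c,C>0$ may depend on $\varepsilon$ and $Y$. Both $f\lesssim g$ and $f=\tilde O(g)$ mean $\|f\|\le CL^Cg$, where an unmarked norm is Euclidean (the operator norm for matrices). We write w.h.p. for probability $1-o(1)$, and w.o.p. for probability $1-O(m^{-K})$ for every $K$. The standard tools are listed in appendix A.

A prime on a vector deletes its first coordinate, $\mathbf e$ is the first basis vector, and powers of vectors are coordinatewise. We write

$$
S=(a,S'),\qquad b=\|S'\|,\qquad y=a/b,\qquad u=S'/b,\qquad \delta=\|u\|_\infty .
$$

### 4.1 The drift

Let $\|z\|_{\mathbb T}$ be the distance from $z$ to $\pi\mathbb Z^{m-1}$. Call $\theta>L$ *resonant* for $u$ if $\|\theta u\|_{\mathbb T}<L$. For $L\le\Theta\le m^2$ define

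$$
Q=Q(u,\Theta)=\frac1\Theta+\int_L^\Theta\mathbf 1\{\theta\text{ is resonant}\}\,\frac{d\theta}\theta .
$$

**Proposition 4.1.** *Let $\|u\|=1$, $\delta\le m^{-1/10}$, and $|y|\le Y$. Let $x$ be uniform on $\{\pm1\}^m$ and $U=\langle x,(y,u)\rangle$. Then $\mathbf P(|U|\le r)\lesssim r+Q$ for $r\ge0$. With $\operatorname{sign}0=0$,*

$$
F:=\mathbf E[x\operatorname{sign}U]=\lambda\,(y,u)+(\Gamma,\mu u^3)+\tilde O(Q+\delta^4),\tag{4.1}
$$

*where $\lambda=c_0e^{-y^2/2}+O(\delta^2)$, $\mu=\kappa+O(y^2+\delta^2)$, and $\Gamma=G(y)(1+O(\delta^2))$.*

**Proof.** Put $\Xi(\theta)=\prod_s\cos\theta u_s$. The vector $\mathbf E[x\sin\theta U]$ has first coordinate $\Xi(\theta)\sin\theta y$. Its other coordinates are $\cos\theta y\,\sin\theta u_s\prod_{t\ne s}\cos\theta u_t$. Its norm is at most 1 by Bessel's inequality. Since $|\cos z|\le\exp(-\operatorname{dist}(z,\pi\mathbb Z)^2/2)$, both this vector and $\Xi$ are $O(e^{-L^2/3})$ at nonresonant $\theta>L$. Esseen's inequality now gives the first claim for $r\ge1/\Theta$, and monotonicity gives it for smaller $r$.

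Smooth the sign function with the Fejér kernel:

$$
\operatorname{sign}_\Theta z=\frac2\pi\int_0^\Theta\Big(1-\frac\theta\Theta\Big)\frac{\sin\theta z}\theta\,d\theta .
$$

The difference from $\operatorname{sign}z$ is at most $C\min(1,1/(\Theta|z|))$. By the first claim and a dyadic sum, its absolute mean at $z=U$ is $\tilde O(Q)$. The projection of $x$ on any unit vector is subgaussian, so truncation at $L$ shows that smoothing changes $F$ by $\tilde O(Q)$.

Frequencies above $L$ contribute $O(Q)$, and dropping the factor $1-\theta/\Theta$ below $L$ costs $O(L/\Theta)$. For $\theta\le L$, expand $\tan\theta u_s$ to third order. This gives (4.1) with

$$
(\lambda,\ \mu,\ \Gamma)=\frac2\pi\int_0^L\Big(\cos\theta y,\ \ \frac{\theta^2}3\cos\theta y,\ \ \frac{\sin\theta y-\theta y\cos\theta y}\theta\Big)\,\Xi(\theta)\,d\theta .
$$

Finally, substitute $\Xi(\theta)=e^{-\theta^2/2}(1+O(\theta^4\delta^2))$. For the relative error in $\Gamma$, use $|\sin z-z\cos z|\le|z|^3$ and $|G(y)|\ge c|y|^3$. ∎

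Call $\mathbf V^1$ *firm* if its overlap vector is $\frac n2\mathbf e+o(n)$ and $x_{i,1}\sum_jw_{i,j}v_j^1\ge\varepsilon n/10$ for all $i$. Permuting or complementing patterns leaves the weights unchanged, so the definition extends to every pure state. Let $X_I$ consist of the rows indexed by $I$.

**Proposition 4.2.** *Let $m\le(1-\varepsilon)n/(4\ln n)$. The following hold w.h.p.*

*(a) $\|X_I\|^2\le C(m+|I|\ln(en/|I|))$ for all nonempty $I$, and $\mathbf V^1$ is firm.*

*(b) If $n\ge m^{4+\varepsilon}$, all pure states are firm. Moreover, for every half-space $\Omega$, the averages of $\mathbf 1_\Omega(x_i)$ and $x_i\mathbf 1_\Omega(x_i)$ over $i$ are within $\eta$ of their expectations.*

**Proof.** The norm bound follows from (A.1) and a union bound over $I$.

Condition on $\mathbf V^1$ and row $i$. Then $x_{i,1}\sum_jw_{i,j}v_j^1$ equals $N$ plus a sum of $N(m-1)$ independent signs, where $N=(\frac12+o(1))n$ w.o.p. By Hoeffding's inequality, it is below $\varepsilon n/10$ with probability at most

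$$
\exp\{-(1-0.4\varepsilon-o(1))\,n/(4m)\}=o(1/n).
$$

The overlap vector differs from $\frac n2\mathbf e$ by at most $nm$ in mean square. These bounds prove firmness. For $n\ge m^4$ they can be summed over all pure states.

Half-spaces cut out at most $(n+1)^{m+1}$ subsets of the rows, and the unit sphere has a $\frac12$-net of $5^m$ points. Symmetrization and Hoeffding's inequality, with $\mathbf E\|X\|\le C\sqrt n$, bound the expected largest deviation by $C\sqrt{m\ln n/n}=o(\eta)$. ∎

### 4.2 Completion

**Proposition 4.3.** *Fix $X$ as in Proposition 4.2(a). From any state with*

$$
a\ge Y\max(b,m),\tag{4.2}
$$

*the terminal state is $\mathbf V^1$ with probability at least $1-CY^{-1/2}-o(1)$, where $C$ does not depend on $Y$.*

**Proof.** Constants in this proof do not depend on $Y$. Call a neuron *wrong* if updating it would give a value different from $v_i^1$. Put $\omega=Y^{-1/4}$, and let $\mathcal K$ be the set of states with $a\ge2m$ and $b\le\omega a$.

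In $\mathcal K$, a wrong neuron has $|\langle x_i',S'\rangle|\ge a/2$. There are thus at most $4\omega^2\|X\|^2\le C\omega^2n$ wrong neurons. Proposition 4.2(a) then gives

$$
\|H-\mathbf e/2\|\le C\omega^2\sqrt{\ln(1/\omega)}+o(1)\le\omega/100 .
$$

With $\rho=1-1/n$, equation (2.1) yields

$$
S_t=\rho^tS_0+\sum_{j<t}\rho^{t-1-j}H_j+N_t,
$$

where $\rho^{-t}N_t$ is a martingale. Let $K_t=\rho^ta_0+n(1-\rho^t)$, which is at least $\max(a_0,\frac12\min(t,n))$. Suppose that the earlier states lie in $\mathcal K$ and that $\|N_t\|\le\omega K_t/100$. Then $a_t\ge0.4K_t$ and $b_t\le\omega K_t/10$, so the state at time $t$ lies in $\mathcal K$.

Doob's inequality gives $\mathbf E\max_{t\le T}\|N_t\|^2\le4mT\rho^{-2T}$. Apply it for $T=2^ia_0\le n$ and for $T=\lceil n\ln Y\rceil$. The probability of leaving $\mathcal K$ by the latter time is at most $Cm/(\omega^2a_0)+o(1)\le CY^{-1/2}+o(1)$.

Let $d$ be the Hamming distance from $\mathbf V^1$. Its mean increment is $(\#\text{wrong}-d)/n$. On the event of staying in $\mathcal K$, its mean at time $\lceil n\ln Y\rceil$ is therefore at most $n/Y+C\omega^2n$. For any fixed $c_1>0$, Markov's inequality gives $d\le c_1n/2$, apart from a further probability $CY^{-1/2}$.

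If $c_1$ is small and $1\le d\le c_1n$, at most $d/3$ neurons are wrong. Otherwise choose a set $I$ of wrong neurons with $d/3<|I|\le d$, and let $J$ be the set of current errors. By firmness,

$$
\frac{\varepsilon n}{10}\sqrt{|I|}\le(\|X_I\|\,\|X_J\|+m)\sqrt d\le C\big(m+c_1n\ln(e/c_1)\big)\sqrt d,
$$

which is false. Thus $d$ is at least twice as likely to fall as to rise, and $2^d$ is a supermartingale. It follows that $d$ reaches 0 before $c_1n$ with probability $1-o(1)$. ∎

### 4.3 Growth

In this subsection $n\ge m^{4+\varepsilon}$ and $\ell\le10Y^2m$. Condition on the number $k$ of ones in the cue, and put

$$
j_0=\max(k,\lceil m^{0.4}\rceil),\qquad j_1=\lceil m^{2+16\gamma}\rceil .
$$

Since $j_1^2=o(n)$, w.h.p. the first $3j_1$ selected neurons are distinct and lie outside the first $\ell$ positions. Their rows are then independent and uniform. Each is switched on with conditional probability at least $\frac12$, so w.h.p. $j_1$ neurons are on within these steps.

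We may therefore study the following walk, indexed by the number $j\ge k$ of active neurons:

$$
S_{j+1}=S_j+x,\qquad x\text{ uniform on }\{x\in\{\pm1\}^m:\langle x,S_j\rangle\ge0\}.
$$

Stop it at $j_1$, or at the first $j\ge j_0$ with $y_j\ge Y$ if that comes sooner.

**Proposition 4.4.** *W.o.p. one of the following holds when the walk stops.*

*(a) $k>m^{0.55}$ and (4.2) holds.*

*(b) The walk has reached $j_1$ with $y<Y$, and $S=AZ$ for a scalar $A\asymp j_1/m$. Here $\|Z'\|\asymp m$ and $\|Z'\|_\infty\lesssim\sqrt m$. If $k>m^{0.55}$, then $Z_1\ge k/2$. If $k\le m^{0.55}$, then*

$$
\big\|Z-k\mathbf e-\sqrt{\pi m/8}\;\xi\big\|_\infty\le m^{0.46}\tag{4.3}
$$

*for a standard normal vector $\xi$ independent of $k$.*

**Proof.** *Normalization.* Let $D_j$ be the conditional mean of the added row. By symmetry $D_j=F/(1+\mathbf P(U=0))$, so $\|D_j\|\le1$. Write

$$
D_j=\lambda_jS_j/b_j+\Gamma_j\mathbf e+E_j .
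$$

For $j\ge j_0$ take $\lambda_j,\Gamma_j$ from Proposition 4.1, so that $E_j=\tilde O(Q+\delta^2)$ whenever that proposition applies. For $j<j_0$ omit these two terms. Put $A_j=1$ for $j\le j_0$, and define

$$
A_{j+1}=A_j(1+\lambda_j/b_j)\quad(j\ge j_0),\qquad Z_j=S_j/A_j,\qquad T_j=\sum_{i=1}^jA_i^{-2}.
$$

Then

$$
Z_{j+1}=Z_j+(x-D_j+\Gamma_j\mathbf e+E_j)/A_{j+1}.\tag{4.4}
$$

*Brownian representation.* After sign changes, the accepted half of the cube is an increasing set. The Harris–Strassen coupling therefore joins $x$ to a uniform $\tilde x$ so that each $x_s-\tilde x_s$ has a fixed sign. Hence $x-D_j=\tilde x+\zeta_j$, where $\zeta_j$ is centered and $\mathbf E\zeta_{j,s}^2\le2|D_{j,s}|$.

Generate $\tilde x$ from independent Brownian motions $B_1,\dots,B_m$. At step $j$, run each of them until it has moved by $1/A_{j+1}$, and record the directions. Generate coordinates $2,\dots,m$ of the cue rows in the same way.

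By the martingale Bernstein inequality, w.o.p. the time used by $B_s$ is $T_j+\tilde O(\sqrt{T_j})$, less $k$ when $s=1$. The Brownian modulus of continuity gives

$$
Z_j=k\mathbf e+\big(B_1(T_j-k),B'(T_j)\big)+\sum_{k\le i<j}\frac{\zeta_i+\Gamma_i\mathbf e+E_i}{A_{i+1}},\tag{4.5}
$$

up to $\tilde O(T_j^{1/4})$ in each coordinate. By Freedman's inequality, coordinate $s$ of the $\zeta$-sum is w.o.p.

$$
\tilde O\Big(1+\Big(\sum_{i<j}|D_{i,s}|\,A_{i+1}^{-2}\Big)^{1/2}\Big).\tag{4.6}
$$

We also use the following facts, valid w.o.p. for all $1\le T\le m^2$ and $1\le\theta\le m$:

$$
\|B(T)\|_\infty\lesssim\sqrt T,\qquad \frac{\|B'(T)\|}{\sqrt{mT}}=1+\tilde O(m^{-1/2}),\qquad \Big\|\frac{\theta B'(T)}{\sqrt{mT}}\Big\|_{\mathbb T}\ge c\min(\theta,\sqrt m).
$$

For the last fact, each coordinate independently has distance at least $c\min(\theta/\sqrt m,1)$ from $\pi\mathbb Z$ with probability at least $c$. A net of polynomial size makes all three facts uniform.

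*Induction.* We claim that, from $j_0$ until the walk stops,

$$
\|Z_j'-B'(T_j)\|_\infty\le m^{0.45},\qquad\|Z_j'-B'(T_j)\|\le m^{-0.09}\sqrt{mT_j}.\tag{4.7}
$$

We also claim that $|Z_{j,1}|\le m^{0.56}$ if $k\le m^{0.55}$, and that $Z_{j,1}\ge k/2$ otherwise.

Assume the claims up to $j$. Then Proposition 4.1 applies and $\lambda_j\asymp1$. Since $A_{j+1}-A_j=\lambda_j/\|Z_j'\|$ and $T_{j+1}-T_j=A_{j+1}^{-2}$,

$$
\sqrt{T_{j+1}}-\sqrt{T_j}=\big(1+O(m^{-0.09})\big)\frac{\sqrt m}{2\lambda_j}\Big(\frac1{A_j}-\frac1{A_{j+1}}\Big).\tag{4.8}
$$

Summing gives $T_{j+1}\le Cm$. If $A_j\le2$ then $T_j\ge j/4$, and otherwise (4.8) gives $T_j\ge cm$. Summing the increments of $A$ as well, we obtain

$$
T_j\asymp\min(j,m),\qquad A_j\asymp1+j/m,\qquad\delta_j\lesssim T_j^{-1/2}.
$$

No $\theta\le m^{0.58}$ is resonant. For $\theta\le m^{0.1}$ this holds because $\|\theta u\|_{\mathbb T}=\theta$. For larger $\theta$, (4.7) gives $\|\theta u\|_{\mathbb T}\ge c\min(\theta,\sqrt m)-C\theta m^{-0.09}\ge L$. Hence $E_j=\tilde O(m^{-0.58}+1/T_j)$. Including the steps before $j_0$,

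$$
\sum_{i\le j}\|E_i\|/A_{i+1}\lesssim m^{0.42}.\tag{4.9}
$$

Since $\sum_s|D_{i,s}|\le\sqrt m$, (4.6) bounds the norm of the $\zeta$-sum by $\tilde O((m+\sqrt m\,T_{j+1})^{1/2})$. For $s\ge2$ we have $|D_{i,s}|\lesssim T_i^{-1/2}+\|E_i\|$, so these coordinates of the sum are $\tilde O(m^{1/4})$. As $T_{j+1}\ge m^{0.4}$, (4.5) gives (4.7) at $j+1$.

It remains to treat the first coordinate.

- If $k>m^{0.55}$, then $\Gamma_i\ge0$, and (4.5) gives $Z_{j+1,1}\ge k-\tilde O(\sqrt m)$.
- If $k\le m^{0.55}$, then $|y_i|\lesssim m^{0.06}T_i^{-1/2}$ for $i\ge j_0$. The $\Gamma$-sum is therefore $\tilde O(1)$, and (4.6) is $\tilde O(m^{0.28})$ for $s=1$. Thus $Z_{j+1,1}=k+B_1(T_{j+1}-k)+\tilde O(m^{0.42})$.

The same estimates hold at $j_0$, using only $\|D_i\|\le1$ and $j_0-k\le m^{0.4}+1$. This completes the induction.

*Conclusion.* Since $A_j^2T_j\ge j\ge a_j$, we have $b_j^2\ge a_jm/2$. So $y_j\ge Y$ implies $a_j\ge Y^2m/2$, which gives (a).

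If $k\le m^{0.55}$, the walk reaches $j_1$, and $\lambda_j=c_0+O(m^{-0.2})$ throughout. Summing (4.8) gives

$$
T_{j_1}=\big(1+O(m^{-0.09})\big)\frac m{4c_0^2}=\big(1+O(m^{-0.09})\big)\frac{\pi m}8 .
$$

Replacing the times in (4.5) by $\pi m/8$ changes each coordinate by $\tilde O(m^{0.455})$. This proves (4.3). ∎

The noise of the growth phase also destroys finer arithmetic structure. Let $\psi_\sigma(z)=z/\sqrt{1-\sigma z^2}$, acting coordinatewise, and put $\Theta_1=m^{1+5\gamma}$.

**Proposition 4.5.** *In case (b) of Proposition 4.4, delete the coordinate of $Z$ of largest absolute value, and normalize the rest to a unit vector $u_0$. W.o.p., for all $0\le\sigma<\|u_0\|_\infty^{-2}$ and all $\beta_1,\beta_3$ with $\beta:=|\beta_1|+|\beta_3|\le\Theta_1$,*

$$
\big\|\beta_1\psi_\sigma(u_0)+\beta_3m\,\psi_\sigma(u_0)^3\big\|_{\mathbb T}\ge c\min(\beta,m^{1/2-\gamma}).\tag{4.10}
$$

**Proof.** See appendix B. ∎

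### 4.4 Competition

**Proposition 4.6.** *Let $n\ge m^{4+\varepsilon}$ and fix $X$ as in Proposition 4.2. Start from a state with $j_1$ active neurons and $b\ge cj_1$, whose direction $(y_0,u_0)$ satisfies (4.10) and*

$$
0<y_0<Y,\qquad\delta_0\lesssim m^{-1/2},\qquad\delta_0^2\le(1-L^{-2})\,y_0^2 .\tag{4.11}
$$

*Then w.h.p. the network reaches a state satisfying (4.2).*

**Proof.** *Step 1: the equation of motion.* Number the steps from $t=j_1$, so that at most $t$ neurons are on at time $t$. Let $r=\|S\|$. By Proposition 4.2(a), $r\le Cn$.

For every unit vector $z$, $\mathbf E|\langle x,z\rangle|\ge1/\sqrt3$. So Proposition 4.2(b) gives $\langle S/r,H\rangle\ge1/4$ when $r\ge100m$. By convexity and (2.1), $r_{t+1}$ is then at least $(1-1/n)r_t+\frac14$ plus a martingale difference bounded by $2\sqrt m$. Iterate this inequality and apply Azuma's inequality. The bound $r_t\ge c\min(t,n)$ first fails at time $t$ with probability at most $e^{-c\min(t,n)/m}$. Thus w.h.p.

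$$
b_t\ge c\min(t,n)\qquad\text{for }t\le nm^2,\text{ while }|y|\le Y.\tag{4.12}
$$

We stop all processes if (4.12) fails.

The term $mv_i$ in (2.1) matters only for active neurons with $0\le\langle x_i,S\rangle<m$. By Propositions 4.1 and 4.2(b), their fraction is at most $\min(t/n,\ \tilde O(m/b+Q+\eta))$. Splitting at $t=\sqrt{mn}$ shows that this is $\tilde O(Q+\eta)$. Proposition 4.2 then gives $2H=F+\tilde O(Q+\eta)$, provided $\delta\le m^{-1/10}$.

In one step, $q=(y,u)$ changes by

$$
b^{-1}\big(\Delta S-\langle u,\Delta S'\rangle q\big)+O(m/b^2).
$$

The linear part annihilates multiples of $S$. In particular it annihilates the term $S/n$ in (2.1) and the term $\lambda q$ in (4.1).

Give step $t$ the duration $1/(2b_t)$, and let $\tau$ denote elapsed duration. With $\chi=\kappa\|u\|_4^4$, define the error $\mathcal E$ by

$$
y(\tau)=y_0+\int_0^\tau(G(y)-\chi y)+\mathcal E_1(\tau),\qquad u(\tau)=u_0+\int_0^\tau(\kappa u^3-\chi u)+\mathcal E'(\tau).\tag{4.13}
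$$

While $\delta\lesssim m^{-1/2}$, Proposition 4.1 shows that

$$
\mathcal E(\tau)=\int_0^\tau\tilde O\Big(Q+\eta+\frac{y^2}m+\frac mb\Big)+M(\tau)+O(1/b).\tag{4.14}
$$

Here $M$ is a martingale whose increments have norm $O(\sqrt m/b)$. Each coordinate $s\ge2$ of an increment is $\tilde O(1/b)$. The cutoff $\Theta$ in $Q$ may be chosen separately at each time.

Let $\tau_*$ be the first time at which $y\ge Y$, or $\|\mathcal E\|>m^{-1/2-7\gamma}$, or $t=nm^2$. We must show that the first alternative occurs.

*Step 2: the motion before $\tau_*$.* This step is deterministic. Put

$$
\Lambda=\exp\int\chi\,d\tau,\qquad\sigma=2\kappa\int\Lambda^{-2}d\tau,\qquad\hat{\mathcal E}=\int\Lambda\,d\mathcal E,\qquad z=\Lambda u-\psi_\sigma(u_0).
$$

Assume provisionally that $\Lambda\le L^2$ and $\|z\|\le m^{-1/2-6\gamma}$. We will improve both bounds. Since $q$ has jumps of size $O(m^{-3/2})$, they then hold up to $\tau_*$. As $\Lambda$ increases, integration by parts gives $\hat{\mathcal E}=\tilde O(m^{-1/2-7\gamma})$.

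The function $\hat y=\Lambda y-\hat{\mathcal E}_1$ satisfies $d\hat y/d\tau=\Lambda G(y)$ and starts at $y_0\ge m^{-1/2}$. It is therefore increasing, and $\Lambda y=\hat y(1+\tilde O(m^{-7\gamma}))$. Since $G(y)\ge\kappa y^3e^{-y^2/2}$,

$$
\frac{d\sigma}{d\hat y}\le2\hat y^{-3}\big(1+\tilde O(m^{-7\gamma})\big)(1+C\hat y^2).
$$

Integration gives $\sigma\le y_0^{-2}(1+\tilde O(m^{-7\gamma}))+O(L)$. By (4.11), $1-\sigma\delta_0^2\ge L^{-2}/2$.

Also $d\tau\lesssim\hat y^{-3}d\hat y$. Hence $\tau_*\lesssim m$ and $\int y^2d\tau\lesssim1$, and the time spent with $\hat y\ge m^{-1/5}$ is $\tilde O(m^{2/5})$. Only $\tilde O(nm)$ steps are taken, which excludes the third alternative.

By (4.13), $d(\Lambda u)=\frac12(\Lambda u)^3d\sigma+d\hat{\mathcal E}'$. The function $\psi_\sigma(u_0)$ solves this equation without the error. Therefore

$$
\|z\|\le\|\hat{\mathcal E}\|+3\int\big(\psi_\sigma(\delta_0)^2+\|z\|^2\big)\|z\|\,d\sigma .
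$$

We have $\int\psi_\sigma(\delta_0)^2d\sigma\le\ln(2L^2)$ and $\int\|z\|^2d\sigma=o(1)$. Gronwall's inequality gives $z=\tilde O(m^{-1/2-7\gamma})$. Hence $\Lambda=\|\Lambda u\|\le2L$ and $\delta\lesssim m^{-1/2}$, which improves both provisional bounds.

Apply (4.10) with coefficients $\beta_1/\Lambda$ and $\beta_3/\Lambda^3$. The error caused by $z$ is $\tilde O(\beta m^{-1/2-7\gamma})$, which is negligible for $\beta\le\Theta_1$. So at all times before $\tau_*$,

$$
\|\beta_1u+\beta_3mu^3\|_{\mathbb T}\gtrsim\min(\beta,m^{1/2-\gamma})\qquad(\beta\le\Theta_1).\tag{4.15}
$$

Also $\|\theta u\|_{\mathbb T}=\theta$ for $\theta\le m^{0.4}$. Thus no $\theta\le\Theta_1$ is resonant, and $Q(u,\Theta_1)=1/\Theta_1$.

*Step 3: resonances are brief.* The bound $1/\Theta_1$ is too weak to integrate over a time of order $m$. We show that, for suitable cutoffs,

$$
\int_0^{\tau_*}Q\,d\tau\lesssim m^{-1/2-8\gamma}.\tag{4.16}
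$$

The times with $t\le m^4$ or $\hat y\ge m^{-1/5}$ have total length $\tilde O(m^{2/5})$, and there the cutoff $\Theta_1$ suffices. On the remaining interval $\mathcal I$ use $\Theta_2=m^{3/2+8\gamma}$. The term $\tau_*/\Theta_2$ obeys (4.16), so only the resonant pairs $(\theta,\tau)$ with $\Theta_1\le\theta\le\Theta_2$ remain.

On $\mathcal I$ we have $b\ge cm^4$. Apply Azuma's maximal inequality in each coordinate, on a grid of mesh $m^{-3}$ in $\tau$. W.o.p., over every subinterval of length $\Delta$, the increment of $M'$ is

$$
\tilde O\big(m^{-3/2}(\Delta+m^{-3})^{1/2}\big)=\tilde O(\Delta m^{-5/4}+m^{-7/4}).
$$

For $\delta\lesssim m^{-1/2}$, the field $\kappa u^3-\chi u$ has norm and Lipschitz constant $\tilde O(1/m)$. Hence (4.13) and (4.14), with cutoff $\Theta_1$, give for $\Delta\le\sqrt m$

$$
u(\tau+\Delta)=u(\tau)+\Delta\,(\kappa u^3-\chi u)(\tau)+\tilde O(\Delta/\Theta_1+m^{-7/4}).\tag{4.17}
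$$

Divide $[\Theta_1,\Theta_2]$ into strips $[\theta_0,\theta_0+\Theta_1/2]$. Divide each strip into boxes of duration $m^{3/2+3\gamma}/\theta_0$. Suppose that $(\theta,\tau)$ and $(\tilde\theta,\tau+\Delta)$ are resonant pairs in one box, with $\Delta\ge0$. By (4.17),

$$
\tilde\theta u(\tau+\Delta)-\theta u(\tau)=\beta_1u(\tau)+\beta_3mu(\tau)^3+\tilde O(\beta_3m^{-5\gamma}+1),
$$

where $\beta_3=\kappa\tilde\theta\Delta/m\le m^{1/2+3\gamma}$ and $\beta_1=\tilde\theta-\theta+\tilde O(\beta_3)$. The left side is within $2L$ of the lattice, so (4.15) gives

$$
\min(\beta,m^{1/2-\gamma})\lesssim\beta_3m^{-5\gamma}+1 .
$$

The right side is $\tilde O(m^{1/2-2\gamma})$. The minimum must therefore be $\beta$, and it follows that $\beta\lesssim1$. Thus $|\tilde\theta-\theta|\lesssim1$ and $\Delta\lesssim m/\theta_0$.

Each box consequently contributes $\tilde O(m/\theta_0^2)$ to $\int Q\,d\tau$. A strip contains $\tilde O(\theta_0m^{-1/2-3\gamma})$ boxes. Summing over the strips gives $\tilde O(m^{1/2-3\gamma}/\Theta_1)$, which proves (4.16).

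*Step 4: conclusion.* By (4.12), $\sum_tm/b_t^2\lesssim m/j_1+m^2/n\lesssim m^{-1-16\gamma}$. Doob's inequality gives $\sup\|M\|\lesssim m^{-1/2-8\gamma}$ w.h.p. Now (4.14) and (4.16) give $\mathcal E=\tilde O(m^{-1/2-8\gamma})$ up to $\tau_*$, which excludes the second alternative. Thus $y\ge Y$ at $\tau_*$, and $a\ge r/2\ge cj_1\ge Ym$. ∎

### 4.5 The main theorems

**Theorem 4.1.** *Under Assumption 3.1, let $m\to\infty$ and $n\ge m^{4+\varepsilon}$. Uniformly in $0\le\ell\le n$, the terminal state reached from the cue of size $\ell$ is w.h.p. a pure state. Moreover, with $h=\ell\sqrt{2/(\pi m)}$,*

$$
\mathbf R(\ell)=\int_0^\infty(2\Phi(z)-1)^{m-1}\phi(z-h)\,dz+o(1)=\Phi\big(h-\sqrt{2\ln m}\big)+o(1).\tag{4.18}
$$

**Proof.** Consider any sequence of cue sizes, and fix $Y$. If $\ell>10Y^2m$, then w.h.p. the cue has $a=k\ge\ell/3$ and $b^2\le2km$. It then already satisfies (4.2).

Otherwise apply Proposition 4.4. If $k>m^{0.55}$, either (4.2) is reached directly, or Propositions 4.5 and 4.6 show that it is reached later.

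If $k\le m^{0.55}$, put $h_k=k/\sqrt{\pi m/8}$ and consider the numbers

$$
|h_k+\xi_1|,\ |\xi_2|,\ \dots,\ |\xi_m| .
$$

The maximum of the last $m-1$ is $\sqrt{2L}+o(1)$ in probability, and their top spacing is of order $L^{-1/2}$. The first number is independent of them and has bounded density. So w.h.p. the largest of all $m$ numbers exceeds the second largest by at least $2/L$, and the second largest is at most $2\sqrt L$.

Relabel and complement the patterns so that the largest coordinate of $Z$ comes first and is positive. By (4.3), condition (4.11) holds. Propositions 4.5 and 4.6 then lead to (4.2) for the corresponding pure state. That state is $\mathbf V^1$ exactly when $h_k+\xi_1>\max_{s\ge2}|\xi_s|$.

In every case, Proposition 4.3 shows that the selected pure state is terminal, apart from probability $CY^{-1/2}+o(1)$. Here $Y$ is arbitrarily large.

Conditioning on $\xi_1$, as in Gupta's transformation [7], gives the integral in (4.18) with $h_k$ in place of $h$. The concentration of the maximum gives the second expression. If $\ell\le m^{0.6}$, then $h_k-h\to0$ in probability. If $k>m^{0.55}$ or $\ell>m^{0.6}$, both expressions and the recall probability tend to 1. ∎

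**Corollary 4.1.** *Under the same assumptions, for fixed $\alpha\in(0,1)$,*

$$
\ell_\alpha=\sqrt{\pi m\ln m}+\Phi^{-1}(\alpha)\sqrt{\pi m/2}+o(\sqrt m).
$$

**Theorem 4.2.** *Under Assumption 3.1, let $m\to\infty$, $m\le(1-\varepsilon)n/(4\ln n)$, and $\ell\ge\varepsilon m$. Then $\mathbf R(\ell)\to1$.*

**Proof.** By Proposition 4.3, it suffices to reach (4.2) w.h.p. for each fixed $Y$. As before, we may assume $\ell\le10Y^2m$. Passing to a subsequence, let $\ell/(2m)\to k_0>0$.

Observe $Km$ steps, with $K$ fixed. Call a step *fresh* if its neuron lies outside the first $\ell$ positions and has not been selected before. W.h.p. the set $I$ of neurons selected at the other steps has size $o(m)$. This set is independent of $X$, so $\|X_I\|\le C\sqrt m$ by (A.1). Let $S^\circ$ be the sum of the cue rows and the rows switched on at fresh steps. Then $\|S-S^\circ\|\le\|X_I\|\sqrt{|I|}=o(m)$ throughout.

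The row at a fresh step is uniform and independent of the past. Work up to the first time that $b/m$ leaves a fixed compact subset of $(0,\infty)$ or $|y|>2Y$. By the Berry–Esseen theorem, each coordinate $s\ge2$ of $S^\circ$ has mean increment $O(\delta)=O(\|S'\|_\infty/m)$. Azuma's and Gronwall's inequalities give $\delta=o(1)$ throughout.

Put $\lambda(y)=c_0e^{-y^2/2}$. By the central limit theorem, the mean increments of $S_1^\circ$ and $\|(S^\circ)'\|^2$ at a fresh step are

$$
\tfrac12\big(\lambda(y)y+G(y)\big)+o(1)\qquad\text{and}\qquad\lambda(y)b+\tfrac m2+o(m).
$$

Their variances are $O(1)$ and $O(m^2)$. By Doob's and Gronwall's inequalities, $(a,b)/m$ converges, in the time variable $t/(2m)$, to the solution of

$$
\dot a=\lambda(y)y+G(y),\qquad\dot b=\lambda(y)+\frac1{2b},\qquad a(0)=b(0)^2=k_0 .
$$

Along this solution, $\ln y$ has derivative $G(y)/(yb)-1/(2b^2)$. Suppose that $y$ stayed below $2Y$ forever. Then $b$ would grow linearly, so $\int b^{-2}<\infty$ and $y$ would be bounded away from 0. Since $\int b^{-1}=\infty$, $y$ would diverge, a contradiction.

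Thus $y$ reaches $2Y$ in finite time, and we choose $K$ and the compact set accordingly. Finally, $b^2$ grows at rate at least 1 and $a$ at rate at most 1. Hence $b^2\ge a$, that is, $a\ge y^2$. The network therefore reaches (4.2) w.h.p. ∎

## 5. Results

Table 1 compares the initial information required in the various studies.

| Study | Neurons | Load | Initial state | Conclusion |
| :-- | :-- | :-- | :-- | :-- |
| McEliece et al. [12] | $\pm1$ | order $n/\ln n$ | fixed fraction $<1/2$ of random errors | recall |
| Komlós and Paturi [10] | $\pm1$ | $m<n/(4\ln n)$ | any $0.024n$ errors | recall |
| Lee et al. [11] | 0/1 | order $n/\ln n$ | the pattern itself | approximate stability probability |
| Theorem 4.2 | 0/1 | $m\le(1-\varepsilon)n/(4\ln n)$ | $\varepsilon m$ bits, the rest off | recall |
| Theorem 4.1 | 0/1 | $m^{4+\varepsilon}\le n$ | $\sqrt{\pi m\ln m}$ bits, the rest off | sharp threshold and its profile |

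Table 1: Initial information used for recall, as $m\to\infty$.

**Remark.** The threshold is set by the dynamics, not by the information in the cue. Another pure state contains all $k$ active neurons with probability at most $2m2^{-k}$. So for $\ell\ge3\log_2m$, the cue w.h.p. identifies $\mathbf V^1$ and gives it strictly the largest overlap. In the range of Theorem 4.1, the network nevertheless recalls a different pure state w.h.p. whenever $\ell\le(1-\varepsilon)\sqrt{\pi m\ln m}$.

**Remark.** Leaving the unknown neurons off is essential. Suppose that they are set by coin tosses instead. Up to relabeling the neurons, the cue then only changes the number of agreements with $\mathbf V^1$ from $\operatorname{Bin}(n,\frac12)$ to $\ell+\operatorname{Bin}(n-\ell,\frac12)$. These laws differ by $O(\ell/\sqrt n)$ in total variation. By symmetry among the patterns, recall fails w.h.p. for every $\ell=o(\sqrt n)$.

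## 6. Conclusion

For the original Hopfield network with $m\to\infty$ and $n\ge m^{4+\varepsilon}$, a subpart of sufficient size has $\sqrt{\pi m\ln m}$ bits when the other neurons start off. The constant comes from the noise of the first neurons to switch on, which is why $n$ does not appear.

The exponent 4 is a requirement of the proof and is not claimed to be optimal. For heavier loads, up to $(1-\varepsilon)n/(4\ln n)$, only $\ell_\alpha=o(m)$ is proved, and the true order remains open. Synchronous updates and adversarially placed cues are not treated.

## Appendix A. Standard tools

Besides the inequalities of Hoeffding, Azuma (including its form for conditionally subgaussian increments), Doob, and Gronwall, we use the following.

*Freedman's inequality* [5]. A martingale starting at 0 with increments bounded by 1 satisfies $\mathbf P(\exists t:M_t\ge z,\ \langle M\rangle_t\le v)\le e^{-z^2/(2v+2z)}$. Summing over dyadic $v$ gives $|M_t|\lesssim1+\langle M\rangle_t^{1/2}$ w.o.p., for polynomially many steps. The Bernstein form gives the same bound when the increments are bounded predictable multiples of i.i.d. centered variables with exponential tails.

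*Esseen's inequality* [14]. $\mathbf P(|U|\le r)\le Cr\int_0^{1/r}|\mathbf Ee^{i\theta U}|\,d\theta$.

*Berry–Esseen theorem* [14]. For a unit vector $u$ and uniform signs $x$, the distribution function of $\langle x,u\rangle$ is within $C\|u\|_\infty$ of $\Phi$.

*Harris–Strassen coupling* [8, 16]. A uniform point of a nonempty increasing subset of the cube can be coupled to dominate a uniform point of the cube coordinatewise.

*Matrix norm* [17]. For a fixed set $I$ and $z\ge0$,

$$
\mathbf P\big(\|X_I\|>C(\sqrt m+\sqrt{|I|}+z)\big)\le2e^{-z^2}.\tag{A.1}
$$

Symmetrization and the count of subsets cut out by half-spaces can also be found in [17].

## Appendix B. Proof of Proposition 4.5

We work on the event in the proof of Proposition 4.4, and stop all martingales if its estimates fail. For $j\ge m$, (4.7) shows that the coordinates of $Z_j'/\sqrt m$ have, w.o.p., an asymptotically centered normal empirical distribution with variance $\asymp1$. In particular $\|u_0\|_\infty\ge10/\sqrt m$, so $\sigma\le m/100$.

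Let $r\asymp m$ be the norm used to normalize $u_0$. The vector in (4.10) has coordinates $f(Z_s)$, where

$$
f(z)=\beta_1\psi_\sigma(z/r)+\beta_3m\,\psi_\sigma(z/r)^3 .
$$

Consider the intervals $\frac r{\sqrt m}[1,1.2]$ and $\frac r{\sqrt m}[2,2.2]$. On them, $m\psi_\sigma(z/r)^2$ lies in $[1,1.5]$ and $[4,5.1]$, respectively. Since these ranges are separated, $|f|\ge c\beta/\sqrt m$ throughout at least one interval. Likewise $|df/dz|\ge c\beta/m$ throughout at least one. Matching upper bounds hold on both.

Suppose first that $\beta\le c_2\sqrt m$, with $c_2$ small. Then a positive fraction of the coordinates satisfy $c\beta/\sqrt m\le|f(Z_s)|\le1$, and (4.10) follows.

Now let $c_2\sqrt m\le\beta\le\Theta_1$. By a net of mesh $m^{-10}$, it suffices to prove the bound w.o.p. for fixed $(\beta_1,\beta_3,\sigma,r)$. Put

$$
j_*=\lceil\beta^2m^{2\gamma}\rceil\in[m,j_1/2],\qquad\nu=m^{1-\gamma}/\beta,
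$$

so that $\sum_{j_*<j\le j_1}A_j^{-2}\asymp\nu^2$. Choose an interval on which $|df/dz|\asymp\beta/m$. Let $J$ be the set of $s\ge2$ for which $Z_{j_*,s}$ lies in its middle half. Then $|J|\ge cm$.

By (4.4) and (4.9),

$$
Z'_{j_1}=Z'_{j_*}+N'+\tilde O(m^{0.42}),\qquad N=\sum_{j_*\le j<j_1}\frac{S_{j+1}-S_j-D_j}{A_{j+1}} .
$$

An accepted row has density at most 2 relative to a uniform row. So the increments of $N$ are conditionally subgaussian in every direction, and w.o.p. every coordinate of every partial sum is $\tilde O(\nu)$.

Expand $\|N_J\|^2$ in increments. The diagonal terms sum to at least $cm\nu^2$, because rows have entries $\pm1$ and $\|D_j\|\le1$. The cross terms form a martingale of size $\tilde O(\sqrt m\,\nu^2)$. Hence $\|N_J\|\ge c\nu\sqrt m$ w.o.p.

For any vector $p\in\mathbb R^J$ determined at time $j_*$, the component of $N_J$ along $p$ is w.o.p. $\tilde O(\nu)$. Therefore

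$$
\|N_J-p\|\ge c\nu\sqrt m .\tag{B.1}
$$

Fix $s\in J$. On $|z|\le m^{\gamma/2}\nu$, the function $z\mapsto f(Z_{j_*,s}+z)$ is monotone with slope $\asymp\beta/m$ in absolute value. Its image has length $O(m^{-\gamma/2})$. Let $p_s$ minimize its distance to $\pi\mathbb Z$ over this range. Throughout the range,

$$
\operatorname{dist}\big(f(Z_{j_*,s}+z),\pi\mathbb Z\big)\ge c\,\frac\beta m\,|z-p_s| .
$$

Indeed, either the image stays at distance at least 1 from $\pi\mathbb Z$, or all of its points have the same nearest lattice point.

Take $z=N_s$ and apply (B.1). The resulting distance to the lattice is at least $c(\beta/m)\nu\sqrt m=cm^{1/2-\gamma}$. The remainder $\tilde O(m^{0.42})$ changes this distance by $\tilde O(m^{0.42+5\gamma})$, and deleting one coordinate changes it by $O(1)$. Both changes are negligible, since $\gamma\le0.005$. ∎

## References

[1] S. Amari and K. Maginu, "Statistical Neurodynamics of Associative Memory," *Neural Networks*, 1 (1988) 63–73.

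[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, "Spin-glass Models of Neural Networks," *Physical Review A*, 32 (1985) 1007–1018.

[3] A. C. C. Coolen and Th. W. Ruijgrok, "Image Evolution in Hopfield Networks," *Physical Review A*, 38 (1988) 4253–4255.

[4] F. Elgorni and C. Lucibello, "A Minimal Masked Diffusion Language Model as an Associative Memory," arXiv:2611.36479 (2026).

[5] D. A. Freedman, "On Tail Probabilities for Martingales," *Annals of Probability*, 3 (1975) 100–118.

[6] V. Gayrard, "Mixed Memories in Hopfield Networks," arXiv:2504.04879 (2025).

[7] S. S. Gupta, "Probability Integrals of Multivariate Normal and Multivariate $t$," *Annals of Mathematical Statistics*, 34 (1963) 792–828.

[8] T. E. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56 (1960) 13–20.

[9] J. J. Hopfield, "Neural Networks and Physical Systems with Emergent Collective Computational Abilities," *Proceedings of the National Academy of Sciences*, 79 (1982) 2554–2558.

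[10] J. Komlós and R. Paturi, "Convergence Results in an Associative Memory Model," *Neural Networks*, 1 (1988) 239–250.

[11] K. Lee, S. C. Kothari, and D. Shin, "Probabilistic Information Capacity of Hopfield Associative Memory," *Complex Systems*, 6(1) (1992).

[12] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The Capacity of the Hopfield Associative Memory," *IEEE Transactions on Information Theory*, 33 (1987) 461–482.

[13] R. Pemantle, "A Survey of Random Processes with Reinforcement," *Probability Surveys*, 4 (2007) 1–79.

[14] V. V. Petrov, *Sums of Independent Random Variables* (Berlin, Springer, 1975).

[15] M. Rudelson and R. Vershynin, "The Littlewood–Offord Problem and Invertibility of Random Matrices," *Advances in Mathematics*, 218 (2008) 600–633.

[16] V. Strassen, "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36 (1965) 423–439.

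[17] R. Vershynin, *High-Dimensional Probability* (Cambridge, Cambridge University Press, 2018).
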